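# A One-Sided Potential for Latency-Aware Contextual Bandits: A Short Proof of the COAF Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bounds of Wei, Tewari and Cianfrocco for contextual online arm filtering (COAF). COAF combines optimistic reward estimates with a stochastic approximation of the optimal reward rate. The existing analysis controls the error of this approximation on both sides, which forces it to track how regression errors perturb the iteration. We show that only underestimates of the rate need to be controlled, and that a single telescoping potential does this for every regressor class. The resulting bounds keep the original constants and drop one of the original terms. The exception is the linear bound with very large batches and short horizons. There the printed statement is false, and we supply the missing additive term.

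## 1 Introduction

In a latency-aware contextual bandit, the learner selects a subset of arms in each round, and the subset determines how long the round lasts. The goal is to collect as much reward as possible by a deadline. Wei et al. (2024) introduced this model for cryo-EM data collection and proposed COAF. The algorithm charges each action for its duration at an estimated rate $\Gamma_j$ and values arms by upper confidence bounds (UCBs). Their main result is a regret bound with square-root dependence on the horizon, stated for linear regressors (their Theorem 3) and general regressors (their Theorem 4).

Their proof first bounds the regret of a round in terms of $|\Gamma_j-\Gamma^*|$, where $\Gamma^*$ is the optimal rate, treating the two signs separately. It then builds strongly convex losses for which the update is online gradient descent. This is done with exact rewards, and then again with UCBs, whose bias is handled as an error in the gradients.

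Most of this work can be avoided, because an overestimate of $\Gamma^*$ is paid for by the optimistic reward that produced it. Our contributions are as follows.

- We bound the regret by the oracle bound plus the total amount by which the UCBs overestimate the selected arms (Lemma 2). The proof sums one scalar inequality. It needs no convergence of $\Gamma_j$, no auxiliary losses, no perturbation argument and no separate oracle analysis.
- We deduce both regret theorems without their term in $1/(1-\xi)$, so the step-size parameter $\xi=1$ is allowed. The only bandit result used without proof is the standard confidence ellipsoid for ridge regression, which the original proof also uses.

The printed theorems need one interpretation and two corrections. Remark 2 lists them, and Appendix D gives an example for each.

## 2 Related Works

Optimizing reward per unit time over IID tasks is known as renewal optimization. For known rewards, Neely (2021) analyzes the same greedy rule and projected Robbins–Monro update, with deterministic step sizes. Xu et al. (2024) add optimistic estimates for finitely many task types and obtain $O(T^{3/4})$ regret. These analyses and that of Wei et al. (2024) are the closest to ours, and all three pass through the mean squared error of the rate estimate. György et al. (2007) and Boursier et al. (2021) study related problems with different algorithms, which maintain a lower confidence bound on the rate.

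Our potential combines familiar devices. The weighted telescoping comes from the analysis of gradient descent on strongly convex losses (Hazan et al., 2007). Tuning a multiplier in hindsight to extract a squared positive part appears in online optimization with long-term constraints (Mahdavi et al., 2012). What we add is the one-sided potential and the resulting separation of rate estimation from regression.

We claim no new ideas for the regression estimates. For general classes we condense the arguments of Russo and Van Roy (2013), and we account for arms in the same round as Wei et al. do. For linear classes we use the determinant inequality with which Oetomo et al. (2019) repaired the analysis of Qin et al. (2014). Takemura et al. (2021) showed that linear semi-bandit regret includes an additive term of order dimension times batch size. Our correction has this form, and our first example is modeled on their lower bound.

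## 3 Problem Settings

This section recalls the model of Wei et al. (2024). Round $j$ proceeds as follows.

- A task is drawn from a fixed distribution, independently of the past. It consists of arm features $x_{j,1},\dots,x_{j,n_j}$, a nonempty family $\mathbb A_j$ of subsets of $[n_j]$, and a latency function $l_j$ on $\mathbb A_j$.
- The learner sees the task, chooses $A_j\in\mathbb A_j$, and spends time $\ell_j=l_j(A_j)$.
- For each $i\in A_j$ it observes $y_{j,i}=\mu_{j,i}+\eta_{j,i}$, where $\mu_{j,i}=\psi_*(x_{j,i})$.

**Assumption 1 (Boundedness).** Each task has at most $n=n_{\max}\ge1$ arms, and all latencies lie in $[l_{\min},l_{\max}]$ with $l_{\min}>0$.

**Assumption 2 (Realizability).** The function $\psi_*$ belongs to a known class $\mathcal F$ of functions with values in $[-1,1]$.

**Assumption 3 (Noise).** Given the past and the current task and action, the variables $\eta_{j,i}$ are independent and $1$-sub-Gaussian.

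Let $\mathcal H_j$ be the history of the first $j$ rounds. Write $\mu_j(A)=\sum_{i\in A}\mu_{j,i}$ and $u^+=\max(u,0)$. For a horizon $T$, put
$$
K=\frac{T}{l_{\min}},\qquad \kappa=\frac{l_{\max}}{l_{\min}},\qquad \Gamma_{\max}=\frac{n}{l_{\min}},\qquad G=n(1+\kappa).
$$
We assume $K\ge1$. Otherwise no round finishes and the regret is at most $n$.

## 4 The Average-Reward Benchmark

In this section we identify the optimal rate and define regret with respect to it.

### 4.1 Optimal Average Reward

Let $t_k=\ell_1+\dots+\ell_k$, and let $k(T)=\max\{k:t_k\le T\}$ count the completed rounds. Define
$$
q(T)=\sum_{j\le k(T)}\mu_j(A_j),\qquad \Gamma^*=\sup_{\text{policies}}\ \limsup_{T\to\infty}\frac{\mathbb E\,q(T)}{T}.
$$

Since $k(T)$ need not be a stopping time, we work with the stopping time
$$
\tau=\min\{k:t_k>T-l_{\min}\}.
$$
From $t_{\tau-1}\le T-l_{\min}$ we get $\tau\le K$, and hence $t_\tau\le\kappa T$. Also $t_{\tau+1}>T$, so $k(T)\in\{\tau-1,\tau\}$. For any $|\Gamma|\le\Gamma_{\max}$ and any numbers $r_j\in[-n,n]$,
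$$
\Big|\,T\Gamma-\sum_{j\le k(T)}r_j-\sum_{j\le\tau}(\ell_j\Gamma-r_j)\Big|\le n\kappa. \tag{1}
$$
Indeed, if $k(T)=\tau$, the left side is $|(T-t_\tau)\Gamma|\le n$. Otherwise it is $|(T-t_\tau)\Gamma+r_\tau|\le(l_{\max}-l_{\min})\Gamma_{\max}+n=n\kappa$.

The next statement is the Bellman equation of Wei et al. We reprove it for completeness.

**Theorem 1.** *Let $h_j(\Gamma)=\min_{A\in\mathbb A_j}[\,l_j(A)\Gamma-\mu_j(A)\,]$. Then $\Gamma^*$ is the unique root of $\mathbb E\,h_1$, and $|\Gamma^*|\le\Gamma_{\max}$.*

*Proof.* The function $\mathbb E\,h_1$ is continuous and strictly increasing. It is nonpositive at $-\Gamma_{\max}$ and nonnegative at $\Gamma_{\max}$, so it has a unique root $\rho$, which lies between these points. Optional stopping gives $\mathbb E\sum_{j\le\tau}h_j(\rho)=0$ under every policy.

Since $\ell_j\rho-\mu_j(A_j)\ge h_j(\rho)$, inequality (1) gives $\mathbb E\,q(T)\le T\rho+n\kappa$. For the policy that always attains the minimum in $h_j(\rho)$, it also gives $\mathbb E\,q(T)\ge T\rho-n\kappa$. Hence $\Gamma^*=\rho$. ∎

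### 4.2 Regret

The regret is $R_T=T\Gamma^*-\mathbb E\,q(T)$. The regret on an event $\mathcal E$ is
$$
R_T(\mathcal E)=\mathbb E\big[(T\Gamma^*-q(T))\mathbf 1_{\mathcal E}\big].
$$
Because $T\Gamma^*-q(T)\le2nK$ always,
$$
R_T\le R_T(\mathcal E)+2nK\,\mathbb P(\mathcal E^c). \tag{2}
$$

## 5 Regret of Contextual Online Arm Filtering

This section states the algorithm, a regret bound valid for arbitrary confidence sets, and its two applications.

### 5.1 The Algorithm

COAF takes $\xi\in(0,1]$ and $\Gamma_1\in[-\Gamma_{\max},\Gamma_{\max}]$, and sets $\gamma_0=0$. In round $j$ it does the following.

1. From $\mathcal H_{j-1}$, form a confidence set $\mathcal F_j\subseteq\mathcal F$. Set $\hat\mu_{j,i}=\max_{\psi\in\mathcal F_j}\psi(x_{j,i})$ and $\hat\mu_j(A)=\sum_{i\in A}\hat\mu_{j,i}$.
2. Choose $A_j\in\mathbb A_j$ to minimize $l_j(A)\Gamma_j-\hat\mu_j(A)$. Call the minimum $g_j$.
3. Set $c_j=\min_{A\in\mathbb A_j}l_j(A)$ and $\gamma_j=\gamma_{j-1}+c_j$. Let $\Gamma_{j+1}$ be the projection of $\Gamma_j-g_j/(\xi\gamma_j)$ onto $[-\Gamma_{\max},\Gamma_{\max}]$.

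As in the original paper, the optimization problems over $\mathcal F$ and $\mathcal F_j$ are assumed to have solutions. If $\mathcal F_j$ is empty, any estimates in $[-1,1]$ may be used.

### 5.2 Worst-Case Regret Bounds

Define the coverage event and the cumulative overestimate by
$$
\mathcal E=\{\psi_*\in\mathcal F_j\text{ for all }j\},\qquad
\Delta_T=\sum_{j\le k(T)}\big(\hat\mu_j(A_j)-\mu_j(A_j)\big).
$$
Let $U_T=K\kappa^2G^2(1+\log K)$. This is the quantity $U_T$ of Wei et al.

**Lemma 2.** *For every $\xi\in(0,1]$ and every choice of confidence sets, there is a random variable $Z\ge0$ with $\mathbb E Z^2\le U_T/\xi$ such that*
$$
T\Gamma^*-q(T)\le Z+\Delta_T+n\kappa\qquad\text{on }\mathcal E.
$$

**Remark 1.** Taking $\mathcal F_j=\{\psi_*\}$ and $\xi=1$ gives the oracle bound $R_T\le\sqrt{U_T}+n\kappa$ of Wei et al. To see why UCBs cause no further difficulty, put $u_j=\Gamma^*-\Gamma_j$. As long as the projection is inactive, summation by parts gives
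$$
\sum_{j\le k}\big(\ell_j\Gamma^*-\hat\mu_j(A_j)\big)=\xi\gamma_ku_{k+1}+\sum_{j\le k}(\ell_j-\xi c_j)u_j .
$$
All coefficients on the right are nonnegative, so only upper bounds on $u_j$ are needed, and optimism pushes $u_j$ downward. The proof in Appendix A turns this observation into a potential that also handles the projection.

#### 5.2.1 Linear Regressor Class

Let $\mathcal F=\{\langle\theta,\cdot\rangle:\|\theta\|\le1\}$, with features in the unit ball of $\mathbb R^d$. For $\lambda>0$, put
$$
s_k=\sum_{j\le k}|A_j|,\qquad
V_k=\lambda I+\sum_{j\le k}\sum_{i\in A_j}x_{j,i}x_{j,i}^\top,\qquad
\bar\theta_k=V_k^{-1}\sum_{j\le k}\sum_{i\in A_j}y_{j,i}x_{j,i}.
$$
The set $\mathcal F_{k+1}$ consists of the members of $\mathcal F$ with $\|\theta-\bar\theta_k\|_{V_k}^2\le\beta(s_k)$, where
$$
\sqrt{\beta(m)}=\sqrt\lambda+\sqrt{2\log(1/\delta)+d\log\big(1+m/(d\lambda)\big)}.
$$
Write $\beta_T=\beta(nK)$, $\Lambda_T=d\log(1+nK/(d\lambda))$ and $W_T=8T\beta_T\Lambda_T$.

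**Theorem 3.** *Let $\delta\in(0,1)$ and $\xi\in(0,1]$. Then $\mathbb P(\mathcal E)\ge1-\delta$. If $K\ge6n$ or $\beta_T\ge n$, then*
$$
R_T(\mathcal E)\le\sqrt{\frac{U_T}{\xi}}+\sqrt{\frac{n}{l_{\min}}W_T}+n\kappa .
$$
*In the remaining cases, the same bound holds with $2n\Lambda_T$ added.*

#### 5.2.2 General Regressor Class

Let $N$ be the $\alpha$-covering number of $\mathcal F$ in the supremum norm. Let $\bar\psi_k$ be a least-squares fit in $\mathcal F$ to the $s_k$ observations from the first $k$ rounds. Define
$$
\mathcal F_{k+1}=\Big\{\psi\in\mathcal F:\sum_{j\le k}\sum_{i\in A_j}\big(\psi(x_{j,i})-\bar\psi_k(x_{j,i})\big)^2\le\tilde\beta(s_k)\Big\},
$$
$$
\tilde\beta(m)=8\log(N/\delta)+2\alpha m\Big(8+\sqrt{8\log(4m^2/\delta)}\Big),
$$
with $\mathcal F_{k+1}=\mathcal F$ when $s_k=0$.

A point $x$ is *$\epsilon$-independent* of $x_1,\dots,x_m$ if some difference $f$ of two members of $\mathcal F$ has $\sum_r f(x_r)^2\le\epsilon^2$ and $f(x)>\epsilon$. Let $d_T$ be the eluder dimension at scale $1/(nK)$. This is the greatest length of a sequence in which, for some common $\epsilon>1/(nK)$, each point is $\epsilon$-independent of the earlier ones. Put
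$$
\tilde W_T=T\Big[4d_T+1+4\big(\tilde\beta(nK)+4n\big)\,d_T\,\big(1+\log(nK)\big)\Big].
$$

**Theorem 4.** *Let $\delta\in(0,1/2)$, $\alpha>0$ and $\xi\in(0,1]$. Then $\mathbb P(\mathcal E)\ge1-2\delta$ and*
$$
R_T(\mathcal E)\le\sqrt{\frac{U_T}{\xi}}+\sqrt{\frac{n}{l_{\min}}\tilde W_T}+n\kappa .
$$

**Remark 2.** For $\xi<1$, and with $W$ equal to $W_T$ or $\tilde W_T$, the bound of Wei et al. is
$$
\sqrt{\frac{U_T}{\xi}+\frac{\kappa^3W}{1-\xi}}+\sqrt{\frac{n}{l_{\min}}W}+n\kappa. \tag{3}
$$
The displayed bounds in Theorems 3 and 4 are smaller. Three points in the comparison need care.

- **The probability qualifier.** The original statements bound the deterministic number $R_T$ "with probability at least" $1-\delta$ or $1-2\delta$, and their proofs take expectations while assuming $\mathcal E$. We read them as bounds on $R_T(\mathcal E)$, since (3) does not bound $R_T$ itself for every $\delta$ (Example 2). With $\delta=\alpha=1/T$, inequality (2) gives the advertised rates for $R_T$. Remark 3 gives a tail bound as well.
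- **The argument of $\tilde\beta$.** The printed $\tilde W_T$ evaluates $\tilde\beta$ at $T/n_{\min}$, and $n_{\min}$ is not defined. We use the sample count $nK$, as in the linear theorem. The other natural reading, $T/l_{\min}$, makes the statement false (Example 3).
- **Large batches.** When $n>\max(K/6,\beta_T)$, the printed linear bound can fail (Example 1). Its proof uses, in their Lemma 7, the determinant identity refuted by Oetomo et al. (2019). The term $2n\Lambda_T$ repairs it.

## 6 Conclusion

The regret of COAF splits into the cost of learning the reward rate and the total overestimate of the selected arms. A one-sided potential bounds the first part without reference to the accuracy of the regression. The second part is the usual quantity in the analysis of UCB methods, so any valid confidence sets with a bound on it yield a regret bound for COAF.

## Appendix A: Regret of COAF with Optimistic Estimates

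*Proof of Lemma 2.* Put
$$
u_j=\Gamma^*-\Gamma_j,\qquad w_j=\xi\gamma_j,\qquad z_j=h_j(\Gamma^*).
$$
Then $u_{j+1}$ is the projection of $u_j+g_j/w_j$ onto the interval $J=[\Gamma^*-\Gamma_{\max},\Gamma^*+\Gamma_{\max}]$, which contains $0$. Also $|g_j|\le G$.

Let $\sigma$ be the smaller of $\tau$ and $\inf\{k\ge0:\psi_*\notin\mathcal F_{k+1}\}$. It is a stopping time, because $\mathcal F_{k+1}$ is determined by $\mathcal H_k$. Define
$$
D=\sum_{j\le\sigma}\big(\ell_j\Gamma^*-\hat\mu_j(A_j)\big)=\sum_{j\le\sigma}(g_j+\ell_ju_j),\qquad Z=D^+.
$$
On $\mathcal E$ we have $\sigma=\tau$, so (1) with $r_j=\hat\mu_j(A_j)$ gives the inequality in the lemma. It remains to bound $\mathbb E Z^2$.

**Step 1: Optimism.** Let $j\le\sigma$, and let $A^*$ attain the minimum defining $z_j$. Since $\hat\mu_{j,i}\ge\mu_{j,i}$ for all $i$,
$$
g_j\le l_j(A^*)\Gamma_j-\mu_j(A^*)=z_j-l_j(A^*)u_j .
$$
Multiplying by $u_j^+$ and using $l_j(A^*)\ge c_j$ gives
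$$
u_j^+g_j\le u_j^+z_j-c_j(u_j^+)^2. \tag{4}
$$

**Step 2: The potential.** For any $\varepsilon\ge0$ in $J$, let
$$
\Phi(u)=(u^+)^2-2\varepsilon u+\varepsilon^2 .
$$
This function is convex with minimum $\Phi(\varepsilon)=0$, so projection onto $J$ does not increase it. Its derivative $2(u^+-\varepsilon)$ is $2$-Lipschitz. Therefore
$$
w_j\Phi(u_{j+1})\le w_j\Phi(u_j)+2(u_j^+-\varepsilon)g_j+G^2/w_j .
$$
Now use $w_j\Phi(u_j)\le(w_{j-1}+c_j)\Phi(u_j)$ and (4). For $j\le\sigma$ we obtain
$$
\begin{aligned}
&w_j\Phi(u_{j+1})-w_{j-1}\Phi(u_j)+2\varepsilon(g_j+\ell_ju_j)\\
&\qquad\le\Big[c_j\varepsilon^2+2\varepsilon(\ell_j-c_j)u_j-c_j(u_j^+)^2\Big]+2u_j^+z_j+\frac{G^2}{w_j}.
\end{aligned} \tag{5}
$$
Since $\ell_j\ge c_j$, maximizing the bracket over $u_j$ bounds it by
$$
\varepsilon^2\,\frac{c_j^2+(\ell_j-c_j)^2}{c_j}\le\varepsilon^2\,\frac{\ell_j^2}{c_j}\le\kappa\varepsilon^2\ell_j .
$$
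Sum (5) over $j\le\sigma$, using $w_0=0$, $\Phi\ge0$ and $t_\sigma\le\kappa T$. The result is
$$
2\varepsilon D-\kappa^2T\varepsilon^2\le S,\qquad\text{where } S=\sum_{j\le\sigma}\Big(2u_j^+z_j+\frac{G^2}{w_j}\Big). \tag{6}
$$

**Step 3: Choice of $\varepsilon$.** On each sample path, (6) holds for all admissible $\varepsilon$. Since $\hat\mu_j(A_j)\ge-\ell_j\Gamma_{\max}$, we have $Z\le\kappa T(\Gamma^*+\Gamma_{\max})$. Thus $\varepsilon=Z/(\kappa^2T)$ is admissible, and it gives
$$
Z^2\le\kappa^2T\,S.
$$
The variable $u_j^+\mathbf 1\{j\le\sigma\}$ is determined by $\mathcal H_{j-1}$, while $\mathbb E[z_j\mid\mathcal H_{j-1}]=0$ by Theorem 1. So the terms $u_j^+z_j$ contribute nothing to $\mathbb E S$. Finally, $w_j\ge\xi jl_{\min}$ and $\sigma\le K$, so
$$
\mathbb E Z^2\le\kappa^2T\,\frac{G^2(1+\log K)}{\xi l_{\min}}=\frac{U_T}{\xi}.\qquad∎
$$

**Remark 3.** The same inequalities give a tail bound, which is not needed for the theorems. Summing (5) with $\varepsilon=0$ shows that $l_{\min}\sum_{j\le\sigma}(u_j^+)^2\le S$. Since $|z_j|\le G$, Hoeffding's lemma and optional stopping show that
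$$
\mathbb E\exp\sum_{j\le\sigma}\Big(\nu u_j^+z_j-\tfrac12\nu^2G^2(u_j^+)^2\Big)\le1 .
$$
Take $\nu=l_{\min}/(2G^2)$. By Markov's inequality, with probability at least $1-\delta'$ we have $2\sum_{j\le\sigma}u_j^+z_j\le S/2+4G^2\log(1/\delta')/l_{\min}$. On that event,
$$
Z^2\le 2U_T/\xi+8K\kappa^2G^2\log(1/\delta').
$$

## Appendix B: Supporting Lemmas for the Confidence Sets

List the selected arms round by round, and let $x_s$ and $\eta_s$ be the feature and noise of the $s$-th one. If the list is finite, pad it with noiseless samples. Revealing the rewards one at a time, each $x_s$ is known before $\eta_s$, and $\eta_s$ is conditionally $1$-sub-Gaussian by Assumption 3.

### B.1 Coverage

**Lemma 5.** *In the linear case $\mathbb P(\mathcal E)\ge1-\delta$. In the general case $\mathbb P(\mathcal E)\ge1-2\delta$.*

*Proof.* For the linear case we use Theorem 2 of Abbasi-Yadkori et al. (2011). It applies to predictable features, conditionally $1$-sub-Gaussian noise and a true parameter with $\|\theta_*\|\le1$. It states that, with probability at least $1-\delta$, for all $m$, the ridge estimate $\bar\theta$ and regularized Gram matrix $V$ of the first $m$ samples satisfy
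$$
\|\bar\theta-\theta_*\|_V\le\sqrt\lambda+\sqrt{2\log(1/\delta)+\log(\det V/\lambda^d)} .
$$
The AM–GM inequality gives $\det V\le(\lambda+m/d)^d$, so the right side is at most $\sqrt{\beta(m)}$.

For the general case, let $L_m(f)=\sum_{s\le m}\big(4\eta_sf(x_s)-f(x_s)^2\big)$. For fixed $f$, the process $\exp(L_m(f)/8)$ is a supermartingale. Take an $\alpha$-cover of $\mathcal F$ of size $N$, with values clipped to $[-1,1]$. By Ville's inequality, the sub-Gaussian tail bound and union bounds, each of the following fails with probability at most $\delta$:

- $L_m(\psi-\psi_*)\le8\log(N/\delta)$ for all $m$ and all $\psi$ in the cover;
- $|\eta_s|\le\sqrt{2\log(4s^2/\delta)}$ for all $s$.

Suppose both hold. Let $\bar\psi$ be a least-squares fit to the first $m$ samples, and put $f=\bar\psi-\psi_*$. Comparing its loss with that of $\psi_*$ gives $\sum f(x_s)^2\le2\sum\eta_sf(x_s)$, that is, $\sum f(x_s)^2\le L_m(f)$. Replacing $\bar\psi$ by a nearest member of the cover changes the $s$-th term of $L_m$ by at most $4\alpha(|\eta_s|+1)$. Hence
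$$
\sum_{s\le m}f(x_s)^2\le8\log(N/\delta)+4\alpha m\Big(1+\sqrt{2\log(4m^2/\delta)}\Big)\le\tilde\beta(m).\qquad∎
$$

### B.2 Cumulative Overestimate

**Lemma 6.** *In the linear case, on $\mathcal E$,*
$$
\Delta_T\le\min\Big\{2\sqrt{nK\beta_T\Lambda_T}+2n\Lambda_T,\ \ 2\sqrt{nK(\beta_T+n)\Lambda_T}\Big\}.
$$

*Proof.* For $j\le k(T)$, put
$$
e_j=\hat\mu_j(A_j)-\mu_j(A_j),\qquad a_j=\sum_{i\in A_j}x_{j,i}^\top V_{j-1}^{-1}x_{j,i},\qquad v_j=\frac{a_j}{1+a_j}.
$$
Every positive semidefinite matrix $Q$ satisfies $\det(I+Q)\ge1+\operatorname{tr}Q$. Taking $Q=V_{j-1}^{-1/2}(V_j-V_{j-1})V_{j-1}^{-1/2}$ gives
$$
v_j\le\log(1+a_j)\le\log\frac{\det V_j}{\det V_{j-1}},\qquad\text{so}\qquad\sum_{j\le k(T)}v_j\le\Lambda_T .
$$
The confidence set contains $\theta_*$ and has diameter at most $2\sqrt{\beta_T}$ in the $V_{j-1}$-norm. By Cauchy–Schwarz, $e_j\le2\sqrt{n\beta_Ta_j}$. Also $0\le e_j\le2n$. Average these two upper bounds with weights $1-v_j$ and $v_j$, and do the same with their squares:
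$$
e_j\le2\sqrt{n\beta_Tv_j}+2nv_j,\qquad e_j^2\le4n(\beta_T+n)v_j .
$$
Summing over at most $K$ rounds and applying Cauchy–Schwarz gives both claims. ∎

**Lemma 7.** *In the general case, on $\mathcal E$, we have $\Delta_T\le\sqrt{n\tilde W_T/l_{\min}}$.*

*Proof.* The completed rounds contain $m\le M=nK$ samples. For $s\le m$, let $\psi_s$ attain the UCB of the $s$-th sample, and put $f_s=\psi_s-\psi_*$ and $e_s=f_s(x_s)\ge0$. Then $\Delta_T=\sum_se_s$, and
$$
\sum_{r\le s}f_s(x_r)^2\le b:=4\tilde\beta(M)+4n. \tag{7}
$$
Indeed, earlier rounds contribute at most $4\tilde\beta(M)$, because $\psi_s$ and $\psi_*$ lie in the same confidence set. The current round contributes at most $4n$.

Fix $\epsilon>1/M$. Go through the indices with $e_s>\epsilon$ in increasing order. Place each $s$ in the first of the initially empty lists $B_1,B_2,\dots$ for which $\sum_{r\in B_p}f_s(x_r)^2\le\epsilon^2$. Each entry is then $\epsilon$-independent of its predecessors in its list, so each list has at most $d_T$ entries.

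If $s$ enters $B_p$, then each of the $p-1$ earlier lists, and $s$ itself, contributes more than $\epsilon^2$ to (7). Hence $p\le b/\epsilon^2$. At most $d_Tb/\epsilon^2$ indices therefore have $e_s>\epsilon$.

It follows that the $i$-th largest of the numbers $e_s^2$ is at most $\max(M^{-2},d_Tb/i)$. Summing,
$$
\sum_se_s^2\le1+d_Tb\,(1+\log M)\le\tilde W_T/T .
$$
Cauchy–Schwarz gives $\Delta_T^2\le M\tilde W_T/T=n\tilde W_T/l_{\min}$. ∎

## Appendix C: Proofs of the Regret Upper Bounds

*Proof of Theorems 3 and 4.* Lemma 5 gives the probabilities. If $\Delta_T\le B$ on $\mathcal E$ for a constant $B\ge0$, then Lemma 2 gives
$$
R_T(\mathcal E)\le\mathbb E Z+B+n\kappa\le\sqrt{U_T/\xi}+B+n\kappa .
$$
Theorem 4 now follows from Lemma 7.

For Theorem 3, note that $nW_T/l_{\min}=8nK\beta_T\Lambda_T$. The first bound of Lemma 6 always gives the claim with $2n\Lambda_T$ added. If $\beta_T\ge n$, the second bound is at most $\sqrt{8nK\beta_T\Lambda_T}$. If $K\ge6n$, then $\Lambda_T\le\beta_T$ shows that the first bound is at most $(2+2/\sqrt6)\sqrt{nK\beta_T\Lambda_T}$, and $2+2/\sqrt6<\sqrt8$. ∎

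## Appendix D: Examples for the Original Statements

These examples justify Remark 2 and play no part in the proofs above. In each, all latencies equal $1$, $\xi=1/2$, $\delta=1/4$, and the learner takes either all $n$ arms or none. The arms of a round share one feature, so COAF takes them when their UCB is positive and declines when it is negative.

**Example 1 (The linear bound needs an extra term).** Let $T=2000$, $d=T+1$ and $\lambda=1$, and let $b_0,\dots,b_T$ be an orthonormal basis. Take $\theta_*=-\frac35b_0$ and no noise. The feature in each round is $(b_0+b_p)/\sqrt2$, with $p$ uniform on $[T]$. Then $\Gamma^*=0$.

Any $\theta$ in the unit ball that fits the data exactly has $\theta-\bar\theta_k=V_k^{-1}\theta$. So $\|\theta-\bar\theta_k\|_{V_k}^2\le1$, and $\theta$ lies in the confidence set. In particular $\mathcal E$ always holds.

When $p$ appears for the first time, $\theta_*+\frac45b_p$ also fits the data, so the UCB is positive and COAF loses $3n/(5\sqrt2)$. The expected number of such rounds is at least $(1-1/e)T$. Hence $R_T(\mathcal E)=R_T>500n$. As $n\to\infty$, however, $W_T=O(\log^2n)$, and (3) divided by $n$ tends to $\sqrt{8T(1+\log T)}+1<400$.

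**Example 2 (The event $\mathcal E$ cannot be dropped).** Let $\mathcal F$ consist of the constants $\pm1$, so that $d_T=1$. Take $\psi_*=1$, $n=1$, $\alpha=1/T$ and standard Gaussian noise. For large $T$ we have $16<\tilde\beta(m)<20$ for $1\le m\le5$, so COAF takes the arm in the first five rounds. With a positive probability independent of $T$, the five rewards have a negative sum. The confidence set then becomes $\{-1\}$, and the arm is never taken again. Thus $R_T=\Omega(T)$, while (3) is $o(T)$.

**Example 3 (The radius must be evaluated at the sample count).** Use the same class with $\psi_*=-1$, $n=T$ and $\alpha=1/4$. Since $\tilde\beta(m)\ge4m$, neither function is ever excluded. COAF takes every arm, so $R_T(\mathcal E)=T^2$. If $\tilde\beta$ in $\tilde W_T$ were evaluated at $T/l_{\min}$, then (3) would be $O(T^{3/2}\log T)$.
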